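# A Randomly Discounted Lasso Is Solvable in Sublinear Time on Ultra-High-Dimensional Product Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Frandi et al. proposed sampling features inside the Frank-Wolfe (FW) algorithm, so that the Lasso could be solved without scanning all $p$ of them. In the worst case, uniform sampling saves nothing. We show that a sample does help if it also changes the penalty.

Suppose the features are all products of $r\ge2$ base variables, observed $m$ times, and put $c=\max\{16,m/\ln p\}$. Divide the penalty of a small random set of features by a factor $C\in(1,\sqrt c\,]$. For arbitrary real data, the exact FW vertex of this discounted Lasso can then be found, with high probability, in $\tilde O(m^2p^{1-\eta})$ operations, where $\eta=\Theta(\ln C/\ln c)$. An exact solution costs a further factor polynomial in $m$, plus some small quadratic programs.

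One can reach $\eta=\Theta(\ln\ln c/\ln c)$ and keep the Lasso's slow-rate oracle inequality, with the same tuning and constants. This holds for every design with columns of norm at most one and sub-Gaussian noise, and the cost is sublinear whenever $m\le e^{\sqrt{\ln p}}$. For weakly correlated Gaussian variables and fixed $r$, the output is the ordinary Lasso solution with high probability. For arbitrary data, the Strong Exponential Time Hypothesis (SETH) rules out such an algorithm for the ordinary Lasso.

## 1 Introduction

Regression with interactions produces some of the widest design matrices in data analysis. From $d$ variables one obtains $p=d^r$ products of order $r$, so a small table describes an enormous Lasso problem [20]. The usual solvers correlate the residual with every feature at least once.

Frandi, Ñanculef, Lodi, Sartori and Suykens [8] set out to avoid this scan. Their FW method takes the best feature in a uniform sample, on the grounds that it ranks near the top whatever the value of $p$. They tested it on product features, and closed by asking for sampling conditions that yield certifiable guarantees. The difficulty is that a feature of high rank may be far less correlated with the residual than the best one.

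We give the sample a different role. Its features are made cheaper by a factor $C$, so an unsampled feature matters only if it beats the whole sample by that factor. Such a feature is an outlier, and outliers among product features can be located by fast matrix multiplication. A small sample also has a lower noise level than the full dictionary, which pays for the discount.

With $c=\max\{16,m/\ln p\}$, our contributions are the following.

- **Exact optimization for arbitrary data.** For product features and $1<C\le\sqrt c$, we compute exact FW steps, duality gaps and solutions of the discounted Lasso. With high probability the cost is $p^{1-\eta}(m\ln p)^{O(1)}$ operations with $\eta=\Theta(\ln C/\ln c)$, apart from small quadratic programs (Theorems 1 and 2).
- **The same oracle inequality.** With $\eta=\Theta(\ln\ln c/\ln c)$, the estimator keeps the Lasso's slow-rate bound for any normalized design and sub-Gaussian noise (Theorem 3). A saving of this order was known for finding one closest pair among uniformly random vectors [2].
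- **The ordinary Lasso.** The two estimators coincide with high probability under sparse eigenvalue conditions. For weakly correlated Gaussian variables this holds for each response and penalty, with the saving divided by $r$ (Theorem 4).
- **Limits.** Under SETH the discount cannot be removed, and the saving must vanish as $\ln C/\ln c\to0$ (Theorem 5).

The results are theoretical. The constants in the exponents are small, and we make no claim about practical speed.

### Structure of the Paper

Section 2 defines the problem and reviews earlier work. Section 3 recalls the FW method. Section 4 presents the algorithm and its guarantees, Section 5 gives lower bounds, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 The Lasso Problem with Product Features

### 2.1 Formulation

Let $A_1,\dots,A_r\in\mathbb R^{m\times d}$ with $r,d\ge2$. The design $X$ has $p=d^r$ columns $z_i$. Each is the entrywise product of one column from every $A_j$, and $X$ is never stored. If the $A_j$ are equal and contain a constant column, we obtain all monomials of degree at most $r$, with repetitions.

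For weights $w_i>0$, put $\|\alpha\|_w=\sum_iw_i|\alpha_i|$. Given $y\in\mathbb R^m$ and $\delta,\lambda>0$, consider

$$\min_\alpha\ f(\alpha)=\tfrac12\|X\alpha-y\|_2^2\quad\text{s.t.}\quad\|\alpha\|_w\le\delta,\tag{1}$$

$$\min_\alpha\ f(\alpha)+\lambda\|\alpha\|_w.\tag{2}$$

The *ordinary* Lasso has $w\equiv1$. We use three standard facts [21]. First, $\alpha$ solves (2) if and only if its residual $R=y-X\alpha$ satisfies

$$|z_i^TR|\le\lambda w_i\ \text{ for all }i,\qquad z_i^TR=\lambda w_i\,\mathrm{sign}(\alpha_i)\ \text{ if }\alpha_i\neq0.\tag{3}$$

Second, all solutions have the same residual, namely the projection of $y$ onto the polyhedron defined by the inequalities in (3). Third, some solution has at most $m$ nonzero entries.

Throughout, the parameters satisfy

$$c=\max\Big\{16,\frac m{\ln p}\Big\},\qquad1<C\le\sqrt c,\qquad0<\eta\le\frac{\ln C}{120\ln c},\qquad\kappa=\lceil p^{2\eta}\rceil.\tag{4}$$

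**Definition.** Let $U$ be the set obtained from $\kappa$ independent uniform draws from $\{1,\dots,p\}$, made independently of the data. The *discounted Lasso* has $w_i=1/C$ for $i\in U$ and $w_i=1$ otherwise.

We count arithmetic operations, and $\tilde O$ hides fixed powers of $\ln p$.

### 2.2 Relevance and Applications

Our regime is $p\gg m$. In the Pyrim and Triazines problems of [8], for example, there are 74 and 186 observations and hundreds of thousands of product features. The ratio $c$ measures how many observations are available for each $\ln p$, the price of selecting one feature. Noise alone produces correlations of order $c^{-1/2}$, so a method with the Lasso's accuracy must work with correlations that weak.

### 2.3 Related Work

Safe pruning and working set methods [14, 16] solve interaction models exactly, without a sublinear worst-case bound. The xyz algorithm [19] is subquadratic for pairwise interactions that stand out from the remaining pairs. Interaction hard thresholding [25] is subquadratic under restricted convexity assumptions. Approximate inner product search was combined with FW in [24].

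Valiant [22] showed how to find an outlying correlation by pooling, taking powers and multiplying matrices; see also [1, 12]. The best exponents in that line need a polynomial gap between the outlier and the background.

The two closest results concern $n$ vectors in dimension $c\ln n$. Chen [5] approximates the largest inner product of nonnegative vectors within a factor $C$ in time $n^{2-\Omega(\ln C/\ln c)}$. Alman, Andoni and Zhang [2] find the exact closest pair among uniformly random Boolean vectors in time $n^{2-\Omega(\ln\ln c/\ln c)}$. For worst-case Boolean vectors the known saving is $\tilde\Omega(c^{-1/2})$ [3].

Lemma 2 below is the power-sum computation of [2, 5]. Lemma 1 is an $\varepsilon$-net argument [10], and Theorem 2 uses Clarkson's working set argument [6]. Random penalty weights appear in [15], where they serve variable selection.

What is new is the random discount. The standard analysis of FW with a $C$-approximate search loses a factor $C$ in the statistical bound. The discount makes the search exact for all data and avoids this loss, even as $C\to\infty$.

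## 3 Frank-Wolfe Optimization

### 3.1 The Standard Algorithm

Start from $\alpha^{(0)}=0$. At an iterate $\alpha$ with residual $R$, the FW method for (1) selects

$$i_*\in\arg\max_i\frac{|z_i^TR|}{w_i}\tag{5}$$

and minimizes $f$ on the segment from $\alpha$ to the vertex $(\delta/w_{i_*})\,\mathrm{sign}(z_{i_*}^TR)\,\mathbf e_{i_*}$.

### 3.2 Theoretical Properties

**Proposition 1** ([11]). *Let $f_w^*$ be the optimal value of (1), and suppose $\|z_i\|_2/w_i\le M$ for all $i$. For $k\ge1$, the $k$-th iterate has at most $k$ nonzero entries and*
$$f(\alpha^{(k)})-f_w^*\le\frac{8M^2\delta^2}{k+2}.$$
*At any iterate, the duality gap $\delta|z_{i_*}^TR|/w_{i_*}-R^TX\alpha$ is an upper bound on $f(\alpha)-f_w^*$.*

Proposition 2 of [8], as derived in its appendix, asserts the same rate in expectation when (5) is restricted to a fresh uniform sample of any size $\kappa$. This cannot hold. Take $w\equiv1$, unit columns, $y=\delta z_1$, and all other columns orthogonal to $z_1$. The iterate stays at zero until feature 1 is drawn, so the expected error is at least $(1-k\kappa/p)\delta^2/2$.

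Kerdreux, Pedregosa and d'Aspremont [13] noted problems in that proof and established the rate $O(p/(\kappa k))$. This rate gives no saving in total work.

## 4 Randomized Frank-Wolfe for the Discounted Lasso

### 4.1 Randomized Iterations

The motivation in [8] is a quantile bound for a fixed residual, taken from [18]. We need it for all residuals at once. Put

$$\tau(R)=\max_{j\in U}|z_j^TR|,\qquad N_0=\frac{p\,(m+2)\ln(2p+1)}{\kappa}.$$

**Lemma 1.** *For any matrix $X$, the following event $\mathcal E$ has probability at least $1-1/p$: for every $R\in\mathbb R^m$, at most $N_0$ features satisfy $|z_i^TR|>\tau(R)$.*

*Proof.* A set $\{i:|z_i^TR|>\tau\}$ is determined by which of the $2p$ linear forms $\pm z_i^TR-\tau$ are positive. These forms have $m+1$ variables, so Sauer's lemma allows at most $(2p+1)^{m+1}$ such sets. The sample misses a fixed set of more than $N_0$ elements with probability at most $e^{-\kappa N_0/p}=(2p+1)^{-(m+2)}$. With probability at least $1-1/p$ it therefore meets all the large sets. The set with $\tau=\tau(R)$ is disjoint from $U$, so it is not large. ∎

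Split each feature as $z_{ab}=u_a\circ v_b$. Here $u_a$ is the entrywise product of its first $\lfloor r/2\rfloor$ factors and $v_b$ is that of the others. The indices range over $a\le n_1$ and $b\le n_2$, where

$$n_1n_2=p,\qquad p^{1/3}\le n_1\le p^{1/2}\le n_2\le p^{2/3}.$$

Let $t$ be the largest even integer not exceeding $t_0=\ln p/(120\ln c)$, and let $G=\lfloor\min\{C^t,p^\eta\}\rfloor$. Partition the indices $b$ into $\lceil n_2/G\rceil$ blocks of size at most $G$. A *pool* is a set $\{a\}\times B$, where $B$ is a block.

> **Algorithm 1. Sampling set for a residual $R$.**
>
> 1. If $t=0$, return all features.
> 2. Compute $\tau=\tau(R)$.
> 3. Compute the score $W_{a,B}=\sum_{b\in B}(z_{ab}^TR)^t$ of every pool.
> 4. Return the union $\mathcal S$ of $U$ and all pools with $W_{a,B}>G\tau^t$.

The FW step is then taken with (5) restricted to $\mathcal S$.

### 4.2 Complexity and Implementation Details

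We use Coppersmith's theorem [7, 23]: an $N\times D$ matrix and a $D\times N$ matrix with $D\le N^{0.1}$ can be multiplied in $N^2(\ln N)^{O(1)}$ operations.

**Lemma 2.** *If $t\ge2$, all scores can be computed in $\tilde O(p/G+mp^{0.7})$ operations.*

*Proof.* By the multinomial theorem,

$$W_{a,B}=\sum_{|\nu|=t}\Big[\binom t\nu(R\circ u_a)^\nu\Big]\Big[\sum_{b\in B}v_b^\nu\Big].$$

This is a matrix product with inner dimension $D=\binom{m+t-1}t\le(e(m+t)/t)^t$. The last expression increases with $t$, and $m\le120\,t_0\,c\ln c$. Since $e(1+120c\ln c)\le c^4$ for $c\ge16$, we get

$$D\le c^{4t_0}=p^{1/30}.$$

Forming the two factors takes $O((rm+tD)(n_1+n_2))=\tilde O(mp^{0.7})$ operations. Because $G\le p^{1/240}$, both outer dimensions are at least $N=\lceil p^{1/3}\rceil$. The product thus splits into $O(p/(GN^2))$ products of shape $N\times D\times N$, and Coppersmith's theorem applies to each. ∎

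**Theorem 1.** *Let $A_1,\dots,A_r$ be arbitrary real matrices and assume (4). For every $U$ and $R$, the set $\mathcal S$ contains all $i$ with $|z_i^TR|>C\tau(R)$, and it contains a maximizer in (5) for the discounted weights.*

*On the event $\mathcal E$, for all $R$ simultaneously, $|\mathcal S|=\tilde O(mp^{1-\eta})$. Constructing $\mathcal S$ and evaluating $z_i^TR$ on it then takes $\tilde O(m^2p^{1-\eta})$ operations.*

*Proof.* By (4), $C^{t_0}\ge p^\eta$. Also $t>t_0-2$ and $C^2\le c=O(m)$. Hence

$$p/G\le2C^2p^{1-\eta}=O(mp^{1-\eta}).$$

If $t=0$, then $G=1$ and this bound covers a full scan. Assume now that $t\ge2$.

All terms of a score are nonnegative. If $|z_i^TR|>C\tau$, the pool containing $i$ has score greater than $C^t\tau^t\ge G\tau^t$, so $i\in\mathcal S$. Every feature outside $\mathcal S$ therefore has weight one and value at most $C\tau$ in (5). The value $C\tau$ is attained in $U$, so $\mathcal S$ contains a maximizer.

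Conversely, each selected pool contains a feature with $|z_i^TR|>\tau$. On $\mathcal E$ there are at most $N_0$ such features. Thus $|\mathcal S|\le\kappa+GN_0=\tilde O(mp^{1-\eta})$. Each evaluation costs $O(m)$, and Lemma 2 bounds the remaining work. ∎

**Remark (arbitrary designs, many responses).** Let $X$ be any explicit $m\times p$ matrix, and let $n\ge p^{1/3}$ residuals be processed together. In Lemma 2, replace the vectors $R\circ u_a$ by these residuals and the $v_b$ by the columns of $X$. Forming the factors costs $\tilde O((m+D)(n+p))=\tilde O(nmp^{0.7})$, and multiplying them costs $\tilde O(np/G)$. Theorem 1 then holds per residual, with no product structure.

### 4.3 Convergence Analysis

By Theorem 1, the sampled method is an exact FW method for the discounted problem (1). Its feasible set contains the ordinary $\ell_1$ ball of radius $\delta$, so Proposition 1 gives the following.

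**Corollary 1.** *Suppose $\|z_i\|_2\le1$, and let $f^*$ be the optimal value of the ordinary problem (1). For every $U$ and $k\ge1$, the $k$-th sampled iterate has at most $k$ nonzero entries, and*
$$\|\alpha^{(k)}\|_1\le C\delta,\qquad f(\alpha^{(k)})-f^*\le\frac{8C^2\delta^2}{k+2}.$$
*The duality gap computed from $\mathcal S$ is an upper bound on $f(\alpha^{(k)})-f^*$.*

This certificate is always valid; only the running time is random. The same search also gives exact solutions.

**Theorem 2.** *Under the assumptions of Theorem 1, the following holds on $\mathcal E$ for all $y$ and all $\lambda>0$. An exact solution of the discounted problem (2) can be computed with, in expectation, $\tilde O(m^5p^{1-\eta})$ operations and $O(m^2\ln p)$ solutions of problems of the form (2) with $O(m^2)$ features.*

One draw of $U$ thus serves every response and every point of the regularization path. For integer data and rational $C,\lambda$, the small problems are convex quadratic programs solvable in polynomial time, and the matrix products can be computed modulo primes. The bit complexity is then $p^{1-\eta}$ times a polynomial in $m$, $\ln p$ and the entry length.

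### 4.4 Choosing the Sampling Size

A larger discount gives a faster algorithm. The limit is statistical, since the penalty on $U$ must stay above the noise level of $\kappa$ features. Choose

$$(\ln c)^{1/4}\le C\le(\ln c)^{1/3},\qquad0<\eta\le\eta_0=\frac{\ln\ln c}{480\ln c},\tag{6}$$

which is consistent with (4). The inequality $\ln x\le(3/e)x^{1/3}$ gives $2\eta_0C^2\le1/200$. Therefore

$$\kappa\le2p^{1/(200C^2)}.\tag{7}$$

Put $\zeta=p^{-1/(5C^2)}$. It tends to zero as $p\to\infty$ with $m\le p$.

In the *fixed design model*, $\|z_i\|_2\le1$ for all $i$ and $y=\mu+\xi$. The mean $\mu$ is arbitrary, and $\mathbb E\,e^{v^T\xi}\le e^{\sigma^2\|v\|_2^2/2}$ for all $v$. For a failure probability $\pi\in(0,1)$, the usual tuning is

$$\lambda_0=\sigma\sqrt{2\ln(2p/\pi)}.$$

**Theorem 3.** *In the fixed design model, assume (6) and $\lambda\ge\lambda_0$. With probability at least $1-\pi-4\zeta$, every solution $\hat\alpha$ of the discounted problem (2) satisfies*

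$$\|X\hat\alpha-\mu\|_2^2\le\min_\beta\big\{\|X\beta-\mu\|_2^2+4\lambda\|\beta\|_1\big\}.\tag{8}$$

*Proof.* Condition on $U$. For each $i$, $\mathbb P(|z_i^T\xi|\ge x)\le2e^{-x^2/(2\sigma^2)}$. The inequalities $|z_i^T\xi|\le\lambda w_i$ therefore all hold, except with probability at most $\pi+2\kappa p^{-1/C^2}$. By (7), this is at most $\pi+4\zeta$.

When they hold, comparing $\hat\alpha$ with $\beta$ in (2) gives

$$\tfrac12\|X\hat\alpha-\mu\|_2^2-\tfrac12\|X\beta-\mu\|_2^2\le\xi^TX(\hat\alpha-\beta)+\lambda\|\beta\|_w-\lambda\|\hat\alpha\|_w\le2\lambda\|\beta\|_w.$$

Finally, $\|\beta\|_w\le\|\beta\|_1$. ∎

Inequality (8) is the standard bound for the ordinary Lasso when nothing is assumed about correlations in the design. With $\eta=\eta_0$, Theorem 2 attains it in

$$p^{\,1-\Omega(\ln\ln c/\ln c)}\,(m\ln p)^{O(1)}$$

operations, apart from the small problems. If $m=O(\ln p)$, the saving is a fixed power of $p$. If $m\le e^{\sqrt{\ln p}}$, then $\eta_0\ln p\ge\sqrt{\ln p}\,\ln\ln p/720$ for large $p$. The saving then exceeds every fixed power of $m\ln p$.

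Often the discount does not change the solution at all. Call $X$ *$\gamma$-spread* if, for every unit vector $v$, at most $p^{1-1/(4C^2)}$ columns satisfy $|z_i^Tv|>\gamma$. We say that the two Lassos *agree* if the ordinary and discounted versions of (2) have the same solutions.

**Theorem 4.** *Assume (6).*

*(a) In the fixed design model, let $X$ be $\gamma$-spread and $\lambda\ge\lambda_0$. Suppose the ordinary solution $\alpha^*$ satisfies $\|X\alpha^*-\mu\|_2\le\lambda/(2C\gamma)$ with probability at least $1-\pi$. Then the two Lassos agree with probability at least $1-\pi-6\zeta$.*

*(b) Let $A_r$ have independent $N(0,\Sigma)$ rows, with $\Sigma_{jj}=1$ and $m\|\Sigma\|_{\rm op}\le d^{1/3}$. Take $\eta=\eta_0/r$. With probability tending to one as $d\to\infty$, the matrix $A_r$ has the following property. For every $A_1,\dots,A_{r-1}$, every $y$ and every $\lambda>0$, the two Lassos agree with probability at least $1-2d^{-1/(6C^2)}$ over $U$.*

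Part (b) allows $A_1=\dots=A_r$, which is polynomial regression.

The hypotheses of (a) follow from familiar conditions. If every set of $k$ columns has squared operator norm at most $\Lambda$, for some $k\le\sqrt p$, then $X$ is $\sqrt{\Lambda/k}$-spread. Suppose also that $\mu=X\beta$, where $\beta$ is $s$-sparse with compatibility constant $\phi$ after repeated columns are deleted. For $\lambda\ge2\lambda_0$, the ordinary Lasso has error at most $3\lambda\sqrt s/\phi$ with probability at least $1-\pi$ [4, Ch. 6]. So $k\ge36C^2\Lambda s/\phi^2$ suffices.

The output can also be checked without any assumption. By (3), a discounted solution that vanishes on $U$ solves the ordinary Lasso.

## 5 Lower Bounds

We assume SETH for randomized algorithms. The next theorem transfers the hardness results of Chen [5] and Rubinstein [17] to our problem.

**Theorem 5.** *Assume SETH, let $r=2$, and fix any $\eta>0$.*

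*(a) The ordinary problem (2) cannot be solved exactly in time $O(p^{1-\eta})$, even for $m\le\ln p$ and integer data of $O(\ln p)$ bits.*

*(b) There are $\theta>0$ and $c_0$ such that the following holds for each constant $c\ge c_0$. No algorithm can choose weights in $[c^{-\theta},1]$ and solve (2) with them in time $O(p^{1-\eta})$ on all $\pm1$ data with $m\le c\ln p$.*

On the inputs of (a), Theorem 2 saves a fixed power of $p$ for every fixed $C\in(1,4]$. An arbitrarily small constant discount on a vanishing fraction of the features thus changes the complexity. Part (b) shows that no choice of weights keeps a fixed saving as $\ln C/\ln c\to0$.

The order of $\eta_0$ also has an explanation. Any score evaluated by one matrix product with inner dimension $D$ is a kernel of rank at most $D$. Let $\mathbb E_\rho$ denote expectation over uniform $u,v\in\{\pm1\}^m$ whose coordinate pairs are independent with correlation $\rho$.

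**Proposition 2.** *Let $K\ge1$, $m=c\ln p$, $c\ge\max\{16,K^4\}$ and $\rho=K/\sqrt c$. Every real kernel $H(u,v)$ of rank at most $p$ satisfies*
$$(\mathbb E_\rho H)^2\le\Big(1+p^{\,2\ln(eK^2(\ln c)/2)/\ln c}\Big)\,\mathbb E_0H^2.$$

For fixed $K$, a signal at the noise threshold therefore has a squared signal-to-noise ratio of at most $1+p^{O(\ln\ln c/\ln c)}$. This limits the pool size that a second-moment analysis of such scores can justify. It is not a lower bound for all algorithms.

## 6 Conclusions and Perspectives

A uniform sample controls the rank of the best sampled feature but says little about its correlation. Discounting the sample makes the rank information sufficient. For product features in ultra-high dimension, this gives an exact sublinear method for a weighted Lasso that keeps the oracle inequality (8) for every normalized design.

Two questions remain. We do not know whether some other estimator attains (8) with a saving independent of $c$, since Theorem 5 concerns weighted Lassos only. Also, standardizing each feature separately, as in [8], destroys the product form unless the column norms are equal, as they are for $\pm1$ variables. Our theorems do not cover that case.

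## Appendix: Remaining Proofs

### Proof of Theorem 2

Start with the working set $V=U$. Solve (2) using only the features in $V$, and call the residual $R_V$. Add to $V$ all features that violate the inequalities in (3), and repeat. When there are none, (3) certifies optimality.

*Finding the violators.* Since $U\subseteq V$, we have $\tau(R_V)\le\lambda/C$. A violator lies outside $V$, so $|z_i^TR_V|>\lambda\ge C\tau(R_V)$. By Theorem 1, one call of Algorithm 1 finds them all. On $\mathcal E$ there are at most $N_0$.

*Number of rounds.* Let $J$ be the support of a full solution with $|J|\le m$, and let $\hat R$ be its residual. Write
$$P_V=\{R:|z_i^TR|\le\lambda w_i\text{ for }i\in V\}.$$
Then $R_V$ is the projection of $y$ onto $P_V$, and $\hat R$ is its projection onto $P_J$. As $\hat R\in P_V$, we have $\|y-R_V\|_2\le\|y-\hat R\|_2$.

If $R_V\in P_J$, uniqueness of the projection gives $R_V=\hat R$, and there are no violators. Every nonfinal round therefore adds a new member of $J$. There are at most $m+1$ rounds, and always
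$$|V|\le\kappa+mN_0=\tilde O(m^2p^{1-\eta}).$$

*The restricted problems.* Projection onto $P_V$ is an LP-type problem with $|V|$ constraints and combinatorial dimension at most $m$. Clarkson's reweighting algorithm [6, 9] solves it in an expected $O(m\ln p)$ iterations. Each iteration solves a subproblem with $O(m^2)$ constraints and tests all $|V|$ constraints, at cost $O(m)$ each. The subproblems are instances of (2), and the last one supplies the coefficients. Summing over the rounds gives the stated bounds. ∎

### Proof of Theorem 4

Let $R^*$ be the ordinary residual, which is independent of $U$. The two Lassos agree whenever

$$|z_j^TR^*|<\lambda/C\quad\text{for all }j\in U.\tag{9}$$

Indeed, every ordinary solution then vanishes on $U$ and satisfies (3) for the discounted weights. So $R^*$ is also the discounted residual. By (9), every discounted solution vanishes on $U$, and it therefore satisfies (3) for $w\equiv1$.

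**(a)** Write $R^*=\xi+(\mu-X\alpha^*)$. By (7), the probability that $|z_j^T\xi|\ge\lambda/(2C)$ for some $j\in U$ is at most $2\kappa p^{-1/(4C^2)}\le4\zeta$.

Next fix $\xi$ such that $\|X\alpha^*-\mu\|_2\le\lambda/(2C\gamma)$. Since $X$ is $\gamma$-spread, at most a fraction $p^{-1/(4C^2)}$ of the features satisfy $|z_i^T(\mu-X\alpha^*)|>\lambda/(2C)$. The sample meets them with probability at most $\kappa p^{-1/(4C^2)}\le2\zeta$. Outside these failure events, (9) holds.

**(b)** For $a\ge0$ and a unit vector $v\in\mathbb R^m$, put

$$F_a(v)=\big\|(|A_r^Tv|-a)_+\big\|_2,\qquad M_a^2=\mathbb EF_a(v)^2=d\,\mathbb E(|Z|-a)_+^2,$$

where $Z$ is standard normal and the operations inside the norm are entrywise.

Since $A_r^Tv\sim N(0,\Sigma)$, the variable $F_a(v)$ is a $\|\Sigma\|_{\rm op}^{1/2}$-Lipschitz function of a standard Gaussian vector. The Gaussian Poincaré and concentration inequalities give

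$$|\mathbb EF_a(v)-M_a|\le d^{1/6},\qquad\mathbb P\big(|F_a(v)-\mathbb EF_a(v)|>\tfrac12d^{1/4}\big)\le2e^{-md^{1/6}/8}.$$

Take a union bound over a $d^{-2}$-net of the sphere with at most $(3d^2)^m$ points. By Markov's inequality, $\|A_r\|_F\le d^2$ with probability tending to one, and then $F_a$ is $d^2$-Lipschitz in $v$. So for any prescribed $a$, with probability tending to one,

$$|F_a(v)-M_a|\le d^{1/4}\quad\text{for all unit }v.\tag{10}$$

We use (10) at two levels. For $b=\sqrt{(\ln d)/2}$, we have $M_b^2\ge d\,\mathbb P(|Z|\ge b+1)=d^{3/4-o(1)}$. Hence $F_b(v)>0$, which means that $\|A_r^Tv\|_\infty>b$ for all unit $v$.

Now take $a=b/C-1$. Since $C\le(\ln d)^{1/3}$, we have $a\to\infty$ and $a^2/2=(1-o(1))\ln d/(4C^2)$. Integrating the Gaussian tail gives $M_a^2\le2de^{-a^2/2}$. For large $d$, the number of entries of $A_r^Tv$ of absolute value at least $b/C$ is therefore at most

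$$F_a(v)^2\le4de^{-a^2/2}+2\sqrt d\le d^{\,1-1/(5C^2)}.$$

Fix the first $r-1$ factors of a feature, and let $v$ be their entrywise product with $R^*$. The $d$ corresponding correlations form the vector $A_r^Tv$. If $v=0$, they all vanish. Otherwise (3) gives $\lambda\ge\|A_r^Tv\|_\infty>b\|v\|_2$, so at most a fraction $d^{-1/(5C^2)}$ of them reach $\lambda/C$ in absolute value.

The same bound then holds for the fraction among all $p$ features. With $\eta=\eta_0/r$ we have $\kappa\le2d^{1/(200C^2)}$. Thus (9) fails with probability at most $2d^{-1/(6C^2)}$. ∎

### Proof of Theorem 5

Take $y=(1,\dots,1)^T$ and $p=n^2$. Then $z_{ab}^Ty$ is the inner product of column $a$ of $A_1$ and column $b$ of $A_2$.

**(a)** Chen [5] proves that, under SETH, computing the largest inner product between two sets of $n$ vectors needs time $n^{2-o(1)}$. This holds in dimension $2^{O(\log^*n)}$ with $O(\log n)$-bit integer entries. Append one coordinate that adds the same large constant to all inner products, making them positive.

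By (3), zero is the unique Lasso solution if $\lambda$ is at least the largest inner product, and it is not a solution otherwise. Binary search on $\lambda$ finds that inner product with $O(\log n)$ Lasso calls.

**(b)** By [17, Theorem 4.1], there is $\varepsilon\in(0,1]$ for which the following task needs time $\Omega(n^{2-\eta})$. Given two sets of $n$ Boolean vectors of dimension $O(\log n)$, find a bichromatic pair whose Hamming distance is within a factor $1+\varepsilon$ of the smallest distance $\Delta$. Sorting handles $\Delta=0$. We try all $O(\log n)$ other values and return the best pair found, so we may assume $\Delta\ge1$ is known.

Set
$$\theta=\varepsilon/10,\qquad c_0=e^{15/\varepsilon},\qquad L=\tfrac15\ln c,\qquad\gamma=e^{-(1+\varepsilon)L},\qquad m=\lceil4\gamma^{-2}\ln p\rceil.$$
Then $\varepsilon L\ge3$ and $m\le c\ln p$.

For each observation, choose a random set of coordinates, including each independently with probability $(1-e^{-L/\Delta})/2$. Record the $\pm1$ parity of every input vector on that set. This defines $A_1$ and $A_2$, and

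$$\mathbb E\,z_{ab}^Ty/m=e^{-L\,\mathrm{dist}(a,b)/\Delta}.$$

By Hoeffding's inequality, with probability at least $1-2/p$ all these averages are within $\gamma$ of their means. Take $\lambda=me^{-L}/2$. A closest pair has $z_{ab}^Ty>\lambda$, so every solution $\alpha$ is nonzero, whatever the weights.

Comparing $\alpha$ with zero in (2) gives $y^TX\alpha\ge\lambda c^{-\theta}\|\alpha\|_1$. Some pair in its support therefore satisfies

$$|z_{ab}^Ty|/m\ge\tfrac12e^{-L-\varepsilon L/2}>2\gamma.$$

Its mean exceeds $\gamma$, so its distance is below $(1+\varepsilon)\Delta$. Inspecting the support solves the task in total time $\tilde O(n^{2-2\eta}+n)$. This is a contradiction, since we may assume $\eta<1$. ∎

### Proof of Proposition 2

The likelihood ratio of the correlated law to the independent one is
$$\Phi(u,v)=\sum_{S\subseteq\{1,\dots,m\}}\rho^{|S|}\chi_S(u)\chi_S(v),$$
where $\chi_S$ is the parity on $S$. Its singular values are the numbers $\rho^{|S|}$, and $\mathbb E_\rho H=\mathbb E_0[H\Phi]$. By von Neumann's trace inequality and Cauchy-Schwarz, $(\mathbb E_\rho H)^2$ is at most $\mathbb E_0H^2$ times the sum of the $p$ largest values $\rho^{2|S|}$.

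Put $t_1=2\ln p/\ln c$. Since $\rho^2\le c^{-1/2}$, each set with $|S|>t_1$ contributes at most $1/p$. Those among the $p$ largest contribute at most 1 in total.

Let $x=m\rho^2=K^2\ln p$, so that $x\ge t_1$. The remaining sets contribute at most

$$\sum_{k\le t_1}\frac{x^k}{k!}\le\Big(\frac{ex}{t_1}\Big)^{t_1}=p^{\,2\ln(eK^2(\ln c)/2)/\ln c}.\qquad∎$$
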